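# A SHARP TIME STEP BARRIER FOR DISCRETIZED GRADIENT FLOWS OF WEAKLY CONVEX FUNCTIONS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Implicit steps, additional stages and momentum all allow longer time steps than gradient descent. We determine how much longer, for $c$-weakly convex functions with a one-sided $L$-Lipschitz gradient. Consider a time-invariant method which uses $s$ gradients per step and no function values, commutes with rigid motions, and satisfies a smoothness and nondegeneracy condition. If it is implicit, every solution of its equations counts as a step. We show that a time step larger than $2s(1/c+1/L)$ produces a spurious periodic orbit on a smooth coercive function of two variables, and that this bound is sharp. We also find the exact convergence region of the θ-method, the exact momentum threshold of Nesterov's method with step size $1/L$, and parameters for which the θ-method is minimax optimal among deterministic proximal algorithms that use no function values.

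2020 *Mathematics Subject Classification.* 65K10, 65L20, 90C26.

*Key words and phrases.* Weak convexity, θ-method, Moreau envelope, Nesterov's method, periodic orbit, lower bound.

## 1. Introduction

Many optimization methods are discretizations of the gradient flow

$$\frac{dx(t)}{dt}=-\nabla f(x(t)), \tag{GD-ODE}$$

and one reason to prefer them to gradient descent is that they tolerate a longer time step $\lambda$. For convex $f$, the proximal point method tolerates every time step. For nonconvex $f$ the step has to be restricted, and it is natural to ask how much of the restriction is due to the method.

Hoheisel, Laborde and Oberman [HLO20] studied the θ-method, which joins gradient descent ($\theta=0$) to the proximal point method ($\theta=1$). For coercive $c$-weakly convex functions with a one-sided $L$-Lipschitz gradient, they proved descent and stationarity of accumulation points when

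$$\lambda<\frac{2}{L(1-\theta)^2+c\theta^2}, \tag{1}$$

see [HLO20, Propositions 4.1 and 4.4]. The largest value of the right-hand side is $2/c+2/L$.

Other sufficient conditions are known. Restrictions depending only on $c$ are classical for $\theta\in[\frac12,1]$ [HS94] [SH96]. Pierre [Pie21] found the longest step that quadratic stability can certify for the three-step backward differentiation formula (BDF3). Nesterov's method with step size $1/L$ is known to converge when its momentum is below $\sqrt{L/(L+c)}$ [WCP17]. On the negative side, Polyak's method can cycle on strongly convex functions [LRP16] [GTD23], and periodic orbits of feedback systems with one scalar nonlinearity are constructed in [SC21]. Dahlquist and Jeltsch showed that their contractivity criterion limits explicit $s$-stage Runge–Kutta methods to $\lambda\le 2s/L$, see [SZ20].

In this paper we show that the number $2/c+2/L$ is a barrier for a large class of methods. Call a method *convergent* if the gradients it evaluates tend to zero whenever $f$ is bounded below and obeys the two curvature bounds. We consider the *stationary methods* of Section 2.2. They may be implicit or nonlinear and may have memory. They use no function values, commute with rigid motions, and have a smooth, nondegenerate steady motion on linear functions. As in (1), the statements about implicit methods concern all solutions of the implicit equations.

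Suppose that the nodes of such a method cut $\mathbb R/\mathbb Z$ into arcs of lengths $\ell_1,\dots,\ell_s$. Our main result, Theorem 3.2, says that convergence requires

$$\lambda<\frac{2}{\ell_1^2+\dots+\ell_s^2}\left(\frac1c+\frac1L\right)\le 2s\left(\frac1c+\frac1L\right).$$

Beyond this bound the method has a periodic orbit on a smooth coercive function. The bound is sharp for every choice of the arcs (Proposition 3.3). To the best of our knowledge it is new.

We then draw consequences for particular methods. Theorem 4.1 gives the exact convergence region of the θ-method, and shows that (1) is sharp for just three values of $\theta$. Proposition 5.1 shows that Nesterov's method with step size $1/L$, although explicit, reaches the barrier: it is convergent if and only if its constant momentum is below $1-c/(2L+2c)$. Multistep methods of order three or more cannot reach the barrier. Finally, at half the barrier the θ-method with $\theta=L/(L+c)$ is exactly minimax optimal among deterministic algorithms that use proximal points and gradients only (Proposition 5.7).

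## 2. Preliminaries

Throughout, $0<c,L<\infty$ and

$$a:=\frac1L,\qquad b:=\frac1c,\qquad \tau:=a+b.$$

### 2.1. Weakly convex functions and their envelopes

We denote by $\mathcal F$ the class of $\mathcal C^1$ functions $f:\mathbb R^n\to\mathbb R$, with $n$ arbitrary, such that

$$-\frac c2\|x-y\|^2\le f(x)-f(y)-\langle\nabla f(y),x-y\rangle\le\frac L2\|x-y\|^2\quad(x,y\in\mathbb R^n).$$

The Moreau envelope is $e_\mu f(x):=\inf_u\{f(u)+\frac1{2\mu}\|x-u\|^2\}$ for $\mu>0$. For $\mu<0$ we replace the infimum by a supremum, and we put $e_0f:=f$. In all cases $e_\mu f\ge\inf f$.

**Lemma 2.1.** *Let $f\in\mathcal F$, $g=\nabla f(y)$ and $g'=\nabla f(y')$.*

a) *For $\mu\in(-a,b)$ and all $x$,*
$$f(y)+\frac b2\|g\|^2-\frac{\|x-y-bg\|^2}{2(b-\mu)}\le e_\mu f(x)\le f(y)-\frac a2\|g\|^2+\frac{\|x-y+ag\|^2}{2(a+\mu)}.$$

b) *We have $\inf f\le f(y)-\frac a2\|g\|^2$ and $f(y)+\frac b2\|g\|^2\le f(y+bg)$.*

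c) *We have*
$$f(y)-f(y')\ge\frac a2\|g\|^2+\frac b2\|g'\|^2-\frac1{2\tau}\|y'-y+ag+bg'\|^2. \tag{2}$$

*Proof.* a) For $\mu=0$, complete the squares in the definition of $\mathcal F$. The operation $e_\mu$ preserves order, and it maps $\|\cdot\|^2/(2r)$ to $\|\cdot\|^2/(2(r+\mu))$ whenever $r$ and $r+\mu$ have the same sign. Apply this with $r=a$ and $r=-b$.

b) Take $\mu=0$ and $x=y-ag$, respectively $x=y+bg$.

c) For $\mu=0$, combine the lower bound at $y'$ with the upper bound at $y$, and choose $x$ to minimize the sum of the two fractions. □

Inequality (2) is the interpolation inequality of [THG17], in the weakly convex form used in [RGP22]. With $a=0$ it holds for every $\mathcal C^1$ function that is $c$-weakly convex.

### 2.2. Stationary methods

**Definition 2.2** (Stationary method). A *stationary $s$-stage method* is a recursion

$$y_j^k=x^k+\Phi_j(w^k,G^k),\qquad x^{k+1}=x^k+\Phi_0(w^k,G^k),\qquad w^{k+1}=\Psi(w^k,G^k), \tag{3}$$

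where $j=1,\dots,s$, $G^k=(g_1^k,\dots,g_s^k)$ and $g_j^k=\nabla f(y_j^k)$. The memory $w^k$ consists of finitely many vectors and scalars. We require the following.

(i) The maps $\Phi_0,\dots,\Phi_s,\Psi$ commute with rotations, which act on all vectors and fix all scalars.

(ii) For a unit vector $e$ and $G_*:=(-e,\dots,-e)$, there are $w_*$, $\lambda>0$ and $\gamma_j\in\mathbb R$ with
$$\Psi(w_*,G_*)=w_*,\qquad\Phi_0(w_*,G_*)=\lambda e,\qquad\Phi_j(w_*,G_*)=\lambda\gamma_je.$$

(iii) The maps are $\mathcal C^1$ near $(w_*,G_*)$, and $1$ is not an eigenvalue of $\partial_w\Psi(w_*,G_*)$.

We call $\lambda$ the *time step* and $\gamma_1,\dots,\gamma_s$ the *nodes*. The nodes cut $\mathbb R/\mathbb Z$ into arcs of lengths $\ell_1,\dots,\ell_s\ge0$, called the *gaps*, whose sum is $1$.

By (ii), the method follows (GD-ODE) for the function $-\langle e,\cdot\rangle$ at the rate of $\lambda$ time units per step. The method is *explicit* if, for $j\ge1$, $\Phi_j$ depends only on $w,g_1,\dots,g_{j-1}$. It is *linear* if the memory consists of vectors and all the maps form linear combinations with fixed scalar coefficients.

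**Example 2.3.** Every consistent Runge–Kutta method is stationary, with empty memory and its usual time step and nodes. This includes the proximal point method computed approximately by a fixed number of gradient steps. Normalized gradient descent is a nonlinear example.

Next let $E$ be the shift in $k$, and let $\rho,\sigma$ be real polynomials with $\deg\sigma\le\deg\rho$, $\rho(1)=0$ and $\rho'(1)=\sigma(1)=1$. The *one-leg method*

$$\rho(E)x^k=-\lambda g^k,\qquad g^k=\nabla f(y^k),\qquad y^k=\sigma(E)x^k \tag{4}$$

is stationary with $s=1$ and time step $\lambda$. Indeed, with consecutive differences of the iterates as memory, the eigenvalues of $\partial_w\Psi$ are the roots of $\rho_1(z):=\rho(z)/(z-1)$, and $\rho_1(1)=1$. The sequence $y^k$ solves the linear multistep method $\rho(E)y^k=-\lambda\sigma(E)g^k$. The θ-method is the case

$$x^{k+1}=x^k-\lambda g^k,\qquad y^k=(1-\theta)x^k+\theta x^{k+1}. \tag{5}$$

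**Definition 2.4** (Convergence and cycles). An *orbit* is any sequence satisfying (3) for $k\ge0$. A method is *convergent* if $G^k\to0$ along every orbit, for every $f\in\mathcal F$ that is bounded below. A *cycle* is a periodic orbit along which $G^k$ does not vanish identically. Periods need not be minimal.

## 3. The time step barrier

### 3.1. Staircase functions

A function can have slope $-1$ at every point that a method inspects and still gain height in between. Piecewise quadratic functions of this kind appear as worst cases for gradient descent in [AKZ22] and [RGP22].

**Lemma 3.1** (Staircases). *Let $Z\subset\mathbb R$ be nonempty, closed and discrete.*

a) *There is $h\in\mathcal F$ with $h'\ge-1$, and $h'=-1$ on $Z$ and outside its convex hull, such that $h(t+d)-h(t)=d^2/(2\tau)-d$ whenever $t<t+d$ are consecutive points of $Z$.*

b) *Let $Z$ be $\lambda$-periodic, with distances $\lambda\ell_1,\dots,\lambda\ell_s$ between consecutive points in one period. If $\lambda\sum_j\ell_j^2\ge2\tau$, there is a $\lambda$-periodic $h\in\mathcal F$ with $h'=-1$ on $Z$.*

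c) *If the inequality in* b) *is strict, we can take $h\in\mathcal C^\infty$ with $-c<h''<L$ and $h'=-1$ on a neighborhood of $Z$.*

*Proof.* Between consecutive points $t<t+d$ put $T(u):=\min\{L(u-t),c(t+d-u)\}$, and put $T:=0$ elsewhere. The slopes of $T$ lie in $[-c,L]$. Each tent has height $d/\tau$ and area $d^2/(2\tau)$. For a), take $h'=T-1$.

In b), the integral of $T$ over a period is $\lambda^2\sum_j\ell_j^2/(2\tau)\ge\lambda$. Take $h'=\kappa T-1$, with $\kappa\in(0,1]$ chosen so that $h'$ has mean zero.

In c), first replace $T$ by a mollification of $\max\{T-\eta,0\}$. If $\eta$ and the mollification radius are small enough, the new function vanishes near $Z$ and its integral still exceeds $\lambda$. Then $\kappa<1$. □

### 3.2. Cycles beyond the barrier

We now bend the staircase into a large ring. The method then travels around the ring forever, although every gradient it evaluates indicates descent.

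**Theorem 3.2** (Time step barrier). *Consider a stationary $s$-stage method on $\mathbb R^2$ with time step $\lambda$ and gaps $\ell_j$, and put*

$$\lambda_*:=\frac{2\tau}{\sum_j\ell_j^2}\le2s\tau.$$

a) *If $\lambda\ge\lambda_*$, the method is not convergent.*

b) *If $\lambda>\lambda_*$, then for every sufficiently large integer $q$ there is a coercive $\mathcal C^\infty$ function on which the method has a cycle of period $q$ with $\|g_j^k\|\ge\frac12$ for all $j,k$. The eigenvalues of its Hessian lie in a compact subset of $(-c,L)$.*

c) *Suppose in addition that the method is linear and explicit, and that for all small $\varepsilon>0$ all its orbits on $\frac\varepsilon2\|\cdot\|^2$ tend to zero. Then the cycle in* b) *can be made attracting.*

*Proof.* The inequality $\lambda_*\le2s\tau$ is Cauchy–Schwarz. Put $Z:=\{\lambda(k+\gamma_j)\mid k\in\mathbb Z,\ 1\le j\le s\}$.

a) Take $h$ from Lemma 3.1 b) and $f:=h(\langle e,\cdot\rangle)$. This function is bounded, and $x^k=k\lambda e$, $w^k=w_*$, $G^k=G_*$ is an orbit.

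b) Identify $\mathbb R^2$ with $\mathbb C$, take $e=i$, and write $e^{i\alpha}w$ for the action of a rotation on the memory.

*Step 1: a rotating solution.* For a small real parameter $\omega$, consider the following system in the unknowns $w$, $G$ and $\alpha,\nu\in\mathbb R$:

$$g_j=\frac{-ie^{i\alpha}}{1+\omega\,\overline{\Phi_j(w,G)}/\nu},\qquad\Psi(w,G)=e^{i\omega}w,\qquad\Phi_0(w,G)=\nu\,\frac{e^{i\omega}-1}{\omega}. \tag{6}$$

It has as many real equations as unknowns. At $\omega=0$, where the last fraction equals $i$, it is solved by $(w_*,G_*,0,\lambda)$.

We check that the linearization at this solution is injective. Let $(\dot w,\dot G,\dot\alpha,\dot\nu)$ lie in its kernel. The first equation gives $\dot G=i\dot\alpha G_*$, so $\dot G$ is an infinitesimal rotation of $G_*$. By (i), the same infinitesimal rotation of $w_*$ solves the linearized second equation, and by (iii) it is the only solution. By (i) again, $\Phi_0$ then varies by $i\dot\alpha\cdot i\lambda$. The third equation becomes $-\lambda\dot\alpha=i\dot\nu$. Hence $\dot\alpha=\dot\nu=0$, and the kernel is trivial.

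By the implicit function theorem, (6) has a solution within $O(\omega)$ of $(w_*,G_*,0,\lambda)$. Take $\omega:=2\pi/q$ and $R:=\nu/\omega$, and define

$$x^k:=Re^{ik\omega},\quad w^k:=e^{ik\omega}w,\quad g_j^k:=e^{ik\omega}g_j,\quad y_j^k:=e^{ik\omega}\big(R+\Phi_j(w,G)\big).$$

These sequences have period $q$, satisfy the three equations in (3), and have $\|g_j^k\|=1+O(\omega)$. It remains to find $f$ with $\nabla f(y_j^k)=g_j^k$.

*Step 2: the function near the ring.* In polar coordinates $y=re^{i\vartheta}$ we have $\nabla\vartheta=i/\bar y$ and $\nabla\log r=1/\bar y$. The first equation in (6) therefore says that $g_j^k$ is the value at $y_j^k$ of the vector field

$$-\frac{ie^{i\alpha}R}{\bar y}=-R\cos\alpha\,\nabla\vartheta+R\sin\alpha\,\nabla\log r. \tag{7}$$

Take $h$ from Lemma 3.1 c), which does not depend on $q$, and put

$$t:=\frac{\lambda\vartheta}{\omega},\qquad f_0:=\frac{\nu\cos\alpha}{\lambda}\,h(t)+R\sin\alpha\,\log\frac rR.$$

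One turn increases $t$ by $q\lambda$, so $f_0$ is well defined and smooth on $\mathbb C\setminus\{0\}$. Its gradient equals (7) wherever $h'(t)=-1$. Since $\Phi_j(w,G)=i\lambda\gamma_j+O(\omega)$, at $y_j^k$ we have

$$r=R+O(\omega),\qquad t=\lambda(k+\gamma_j)+O(\omega),$$

uniformly in $k$. Thus $\nabla f_0(y_j^k)=g_j^k$ for large $q$. This holds even if some nodes coincide modulo $1$.

*Step 3: curvature.* On the annulus $|r-R|\le\sqrt R$ we have $\|\nabla t\|=1+O(R^{-1/2})$ and $\nabla^2t=O(R^{-1})$. Moreover $R\sin\alpha=O(1)$. Hence $f_0$ and $\nabla f_0$ are bounded there uniformly in $q$, and

$$\nabla^2f_0=h''(t)\,e_\vartheta e_\vartheta^T+O(R^{-1/2}),$$

where $e_\vartheta$ is the unit angular vector. Fix a smooth $\chi:\mathbb R\to[0,1]$, supported in $(-1,1)$ and equal to $1$ near $0$, and put $f_1:=\chi((r-R)/\sqrt R)\,f_0$. The first two derivatives of the cutoff are $O(R^{-1/2})$, so

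$$\nabla^2f_1=\chi\,h''(t)\,e_\vartheta e_\vartheta^T+O(R^{-1/2}).$$

For large $q$, the eigenvalues lie in a compact subset of $(-c,L)$ that is independent of $q$.

Finally let $f:=f_1+\Xi(r)$, where $\Xi$ is smooth, vanishes on $[0,2R]$, and satisfies $0\le\Xi''\le L/2$, with $\Xi''=L/2$ for large $r$. The two summands have disjoint supports, and the Hessian of the second has eigenvalues $\Xi''$ and $\Xi'/r$ in $[0,L/2]$. This proves b).

c) At each of the finitely many distinct points $y=y_j^k$ we have $h''(t)=0$, so $H_y:=\varepsilon I-\nabla^2f(y)=O(\varepsilon+R^{-1/2})$. Add to $f$ the functions

$$x\mapsto\tfrac12\chi(\|x-y\|/\eta)\,\langle H_y(x-y),x-y\rangle,$$

with $\eta$ so small that the balls of radius $\eta$ about these points are disjoint. Their Hessians are $O(\varepsilon+R^{-1/2})$ independently of $\eta$. For small $\varepsilon$ and large $q$, the curvature bounds therefore persist.

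The gradients at the points $y$ are unchanged, and the Hessians there now equal $\varepsilon I$. At every point of the cycle, the derivative of the one-step map is thus the iteration matrix of the method on $\frac\varepsilon2\|\cdot\|^2$. Its spectral radius is less than $1$, so the cycle is attracting. □

### 3.3. Sharpness

**Proposition 3.3.** *Let $\ell_1,\dots,\ell_s\ge0$ have sum $1$, and let $0<\lambda<2\tau/\sum_j\ell_j^2$. There is a convergent Runge–Kutta method with time step $\lambda$ and gaps $\ell_j$. Its stage equations are solvable for every $f\in\mathcal F$ that is bounded below.*

*Proof.* Write $\bar g:=\frac1s\sum_jg_j$, and define one step by

$$z_1=x^k,\qquad y_j=z_j-bg_j,\qquad z_{j+1}=y_j-ag_j-(\lambda\ell_j-\tau)\bar g,\qquad x^{k+1}=z_{s+1}.$$

If all $g_j=-e$, then $z_{j+1}-z_j=\lambda\ell_je$. So the time step and the gaps are as required.

Put $V(y):=f(y)+\frac b2\|\nabla f(y)\|^2\ge\inf f$, and let $y_{s+1}$ denote the first stage of the next step. By (2),

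$$V(y_j)-V(y_{j+1})\ge\frac\tau2\|g_j\|^2-\frac{(\lambda\ell_j-\tau)^2}{2\tau}\|\bar g\|^2. \tag{8}$$

Summing and using $\|\bar g\|^2\le\frac1s\sum_j\|g_j\|^2$, we find

$$V(y_1^k)-V(y_1^{k+1})\ge\frac\delta s\sum_j\|g_j^k\|^2,\qquad\delta:=\lambda-\frac{\lambda^2}{2\tau}\sum_j\ell_j^2>0.$$

This proves convergence.

For solvability, sum (8) over $j<s$ only. By Lemma 2.1 b), $V(y_1)\le f(x^k)$ and $V(y_s)\ge\inf f+\frac\tau2\|g_s\|^2$. So every solution of the stage equations satisfies $\frac\delta s\sum_j\|g_j\|^2\le f(x^k)-\inf f$. The same bound holds for the stage equations of $\kappa f\in\mathcal F$, $0\le\kappa\le1$. Schaefer's fixed point theorem, applied to $G\mapsto(\nabla f(y_j(G)))_j$, gives a solution. □

## 4. The θ-method as descent on an envelope

Condition (1) comes from using $f$ as a Lyapunov function, while [HLO20, Proposition 4.3] uses $e_{\lambda\theta}f$. Letting the regularization parameter vary freely gives the exact region.

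**Theorem 4.1** (Convergence region). *For $\theta\ge0$ and $\lambda>0$ the following are equivalent:*

a) *The θ-method* (5) *is convergent.*

b) *The parameters satisfy*
$$\lambda<\frac2c+\frac2L,\qquad\lambda L(1-2\theta)<2,\qquad\lambda c(2\theta-1)<2. \tag{9}$$

c) *There are $\mu\in(-a,b)$ and $\delta>0$ such that $e_\mu f(x^k)-e_\mu f(x^{k+1})\ge\delta\|g^k\|^2$ for all $f\in\mathcal F$ and all orbits.*

*In this case, every accumulation point of $\{x^k\}$ is stationary when $f$ is bounded below. If $\lambda>2\tau$, or if one of the last two inequalities in* (9) *fails, then some coercive $f\in\mathcal F$ has a cycle with $\nabla f(x^0)\neq0$.*

*Proof.* Put

$$P:=\lambda\theta-b,\qquad Q:=\lambda(1-\theta)-a.$$

The first inequality in (9) says $|P+Q|<\tau$, and the other two say $|P-Q|<\tau$. Thus (9) is equivalent to $|P|+|Q|<\tau$.

b) ⇒ c): We have $x^k=y^k+\lambda\theta g^k$ and $x^{k+1}=y^k-\lambda(1-\theta)g^k$. Lemma 2.1 a) gives

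$$e_\mu f(x^k)-e_\mu f(x^{k+1})\ge\frac12\left(\tau-\frac{P^2}{b-\mu}-\frac{Q^2}{a+\mu}\right)\|g^k\|^2. \tag{10}$$

The two denominators have sum $\tau$. Hence the infimum over $\mu$ of the sum of the two fractions is $(|P|+|Q|)^2/\tau<\tau$.

c) ⇒ a): Sum over $k$ and use $e_\mu f\ge\inf f$. Since $x^k-y^k=\lambda\theta g^k\to0$, accumulation points are stationary.

a) ⇒ b): The first inequality follows from Theorem 3.2 a). If one of the others fails, then $m:=2/(\lambda(1-2\theta))$ lies in $[-c,L]$, and $x^k=(-1)^k$ is a cycle for $f(x)=mx^2/2$. If $m<0$, continue $f$ with second derivative $L$ outside a large interval to make it coercive.

Finally, for $\lambda>2\tau$ take the cycle of Theorem 3.2 b). If $\nabla f(x^0)=0$, then $x^0$ is none of the points $y^k$. The curvature bounds are strict, so a small perturbation of $f$ supported near $x^0$ makes $\nabla f(x^0)\ne0$ and preserves the cycle. □

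*Remark 4.2* (Comparison with (1)). For $\mu=0$, inequality (10) is [HLO20, Proposition 4.1]. Condition (9) can be written as

$$\lambda<\frac{2}{\max\left\{L(1-2\theta),\ \frac{cL}{c+L},\ c(2\theta-1)\right\}}.$$

The three terms in the maximum are the tangents to the parabola $L(1-\theta)^2+c\theta^2$ at $\theta=0$, $L/(L+c)$ and $1$. So (1) is sharp at these three values and nowhere else. For $\theta=\frac12$ it gives $8/(L+c)$, while the true threshold is $2/c+2/L$.

*Remark 4.3* (Choice of solution). For $0<c\lambda\theta<1$ the θ-method is gradient descent on $e_{\lambda\theta}f$ [HLO20], and this part of the region can also be obtained from the usual descent lemma. Both (1) and (9) extend into the range $c\lambda\theta>1$, where (5) may have several solutions. Our cycles use some solution. They need not use the global minimizer of the proximal subproblem, which is then a nonconvex problem. For explicit methods no such distinction arises.

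## 5. Perspectives on the barrier

### 5.1. Nesterov's method

For $\beta\in[0,1)$ consider

$$y^k=x^k+\beta(x^k-x^{k-1}),\qquad x^{k+1}=y^k-\frac1L\nabla f(y^k). \tag{11}$$

This is the one-leg method with $\sigma(z)=(1+\beta)z-\beta$ and $\rho(z)=(z-1)(z-\beta)/(1-\beta)$. Its time step is $\lambda=a/(1-\beta)$, cf. [SRBD17].

**Proposition 5.1** (Exact momentum threshold). *Method* (11) *is convergent if and only if*

$$\beta<\beta_*:=1-\frac{c}{2(L+c)},$$

*that is, $\lambda<2\tau$. For $\beta\ge\beta_*$, convergence fails even with the initialization $x^{-1}=x^0$. For $\beta>\beta_*$, the method has an attracting cycle on a smooth coercive function in $\mathcal F$.*

*Proof.* Put $d^k:=x^{k+1}-x^k$ and $V_{k+1}:=f(y^k)-\frac a2\|g^k\|^2\ge\inf f$. Since $y^k-y^{k-1}+ag^{k-1}+bg^k=d^k+\tau g^k$, inequality (2) gives

$$V_k-V_{k+1}\ge\frac\tau2\|g^k\|^2-\frac1{2\tau}\|d^k+\tau g^k\|^2=-\langle g^k,d^k\rangle-\frac1{2\tau}\|d^k\|^2.$$

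Insert $-g^k=L(d^k-\beta d^{k-1})$ and use $2\langle d^k,d^{k-1}\rangle\le\|d^k\|^2+\|d^{k-1}\|^2$. For $\mathcal E_k:=V_k+\frac{\beta L}2\|d^{k-1}\|^2$ we obtain

$$\mathcal E_k-\mathcal E_{k+1}\ge\left(\frac1\lambda-\frac1{2\tau}\right)\|d^k\|^2.$$

If $\lambda<2\tau$, then $d^k\to0$ and hence $g^k\to0$.

Now let $\lambda\ge2\tau$. Run (11) on the line from $x^{-1}=x^0$, with all gradients equal to $-1$. Then $y^{k+1}-y^k=\lambda(1-\beta^{k+2})$. Take $h$ from Lemma 3.1 a) with $Z=\{y^k\}$. The run is an orbit for $h$, and $h(y^{k+1})-h(y^k)\ge-\lambda\beta^{k+2}$. These bounds are summable, $h'\ge-1$ between the points, and $h'=-1$ to the left of $y^0$. So $h$ is bounded below.

The last claim follows from Theorem 3.2 c). Indeed, for $0<\varepsilon<L$ both roots of $z^2-(1-a\varepsilon)\sigma(z)$ lie in the open unit disc. □

For functions with an $L$-Lipschitz gradient, that is $c=L$, the threshold is $\beta_*=3/4$. The sufficient condition of [WCP17], which also covers composite problems, gives $1/\sqrt2$. Grouping $s$ steps of (11) into one shows that the bound $2s\tau$ is sharp already among explicit methods.

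### 5.2. Multistep methods

For the one-leg method (4), cycles can be found on the line. With $z=e^{i\omega}$ put

$$u:=\lambda\sigma(z)-b\rho(z),\qquad v:=\lambda\sigma(z)+a\rho(z),\qquad W(\omega):=\bar uv.$$

The next lemma adapts two tools from absolute stability. Part a) is a frequency condition in the manner of [JL64], and part b) follows the construction in [SC21]; see also the polygonal cycles of [GTD23].

**Lemma 5.2.** a) *Suppose that $\lambda<2\tau$ and $\operatorname{Im}(e^{-i\omega/2}W(\omega))>0$ for $\omega\in(0,\pi]$. Then $g^k\to0$ along every bounded orbit of* (4)*, for every $f\in\mathcal F$. With $a=0$, this holds for all $c$-weakly convex $f\in\mathcal C^1$.*

b) *Let $q\ge3$ and $\omega=2\pi/q$. If $\rho(e^{i\omega})\ne0$, $W(\omega)\neq0$ and $0\le\arg W(\omega)\le\pi/q$, then* (4) *has a cycle of period $q$ on a coercive $f\in\mathcal F$ of one variable.*

*Proof.* a) Put $d^k:=x^{k+1}-x^k$ and $\Pi(z):=\lambda\sigma(z)-(a+bz)\rho_1(z)$. Then

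$$\lambda g^k=-\rho_1(E)d^k,\qquad\lambda(y^{k+1}-y^k+ag^k+bg^{k+1})=\Pi(E)d^k.$$

On the unit circle,

$$|z-1|^2\big(\tau^2|\rho_1|^2-|\Pi|^2\big)=|u-v|^2-|zu-v|^2=4\sin\tfrac\omega2\,\operatorname{Im}(e^{-i\omega/2}W). \tag{12}$$

At $z=1$ we have $\tau^2|\rho_1|^2-|\Pi|^2=\lambda(2\tau-\lambda)>0$. So this function is at least some $\eta>0$ on the whole circle.

Sum (2) over consecutive points $y^k$, $k\le K$, and replace $\{d^k\}$ by its truncation to $0\le k<K$. This changes a bounded number of bounded terms. Parseval's identity then gives

$$\eta\sum_{k<K}\|d^k\|^2\le2\tau\lambda^2\big(f(y^0)-f(y^K)\big)+O(1).$$

The right-hand side is bounded, so $d^k\to0$ and $g^k\to0$.

b) Choose $\xi\ne0$ such that $\xi u$ and $\xi v$ lie in the sector $0\le\arg\le\pi/q$. Put $x^k:=\operatorname{Re}(\xi z^k)$, $y^k:=\sigma(E)x^k$ and $g^k:=-\rho(E)x^k/\lambda$. The $g^k$ do not all vanish, and

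$$\lambda(y^k+bg^k)=\operatorname{Re}(\xi uz^k),\qquad\lambda(y^k-ag^k)=\operatorname{Re}(\xi vz^k).$$

The functional $\zeta\mapsto\operatorname{Re}(\zeta(z^j-z^k))$ is either zero or vanishes on a line whose angle is a multiple of $\pi/q$. It therefore does not change sign on the sector. For $\Delta y=y^j-y^k$ and $\Delta g=g^j-g^k$ this gives

$$(\Delta y+b\Delta g)(\Delta y-a\Delta g)\ge0.$$

So either $\Delta y=\Delta g=0$ or $\Delta g/\Delta y\in[-c,L]$. Let $f'$ be the piecewise linear interpolant of the points $(y^k,g^k)$, continued with slope $L$ on both sides. □

**Corollary 5.3** (Order barrier). *For $\lambda>2\tau$, every method* (4) *has a cycle on a coercive function of one variable in $\mathcal F$. If $(\rho,\sigma)$ has order at least three as a linear multistep method, this already happens for some $\lambda<2\tau$.*

*Proof.* Since $\rho(z)/\sigma(z)=i\omega+O(\omega^2)$, we have $\arg W=\tau\omega/\lambda+O(\omega^2)$. For $\lambda>2\tau$, Lemma 5.2 b) applies when $q$ is large.

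If the order is at least three, then $\rho(z)/\sigma(z)=i\omega+O(\omega^4)$. At $\lambda=2\tau$ we get

$$\arg W=\arctan\frac{a\omega}{2\tau}+\arctan\frac{b\omega}{2\tau}+O(\omega^4)=\frac\omega2-\frac{a^3+b^3}{24\tau^3}\omega^3+O(\omega^4).$$

For a fixed large $q$ this lies strictly between $0$ and $\pi/q$, and it remains so when $\lambda$ is decreased slightly. □

Order two is compatible with the barrier, as the case $\theta=\frac12$ of Theorem 4.1 shows. For the θ-method we can also list the periods that occur. The shortest one tends to infinity as $\lambda\downarrow2\tau$, so a search for cycles of bounded length would miss the threshold.

**Corollary 5.4** (Periods of the θ-method). *Let $\lambda\ge2\tau$, assume the last two inequalities in* (9)*, and let $q\ge2$. The θ-method has a cycle of period $q$ on some $f\in\mathcal F$ if and only if*

$$\lambda(\lambda-2\tau)\ge4\left(\lambda\theta-\frac1c\right)\left(\lambda(1-\theta)-\frac1L\right)\sin^2\frac\pi q.$$

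*In that case $f$ can be taken coercive and of one variable.*

*Proof.* We have $P+Q\ge\tau>|P-Q|$, so $P,Q>0$. The stated inequality is $|Q+Pe^{2\pi i/q}|\ge\tau$, and it fails for $q=2$.

Summing (2) over a cycle gives $\sum\|Qg^k+Pg^{k+1}\|^2\ge\tau^2\sum\|g^k\|^2$. Since $\sum g^k=0$, the discrete Fourier transform bounds the left-hand side by $|Q+Pe^{2\pi i/q}|^2\sum\|g^k\|^2$. This proves necessity.

Conversely, $\rho_1=1$, $\Pi(z)=Q+Pz$, and $\operatorname{Im}W=\lambda\tau\sin\omega>0$ for $\omega=2\pi/q$, $q\ge3$. By (12), the inequality gives $0<\arg W\le\pi/q$, and Lemma 5.2 b) applies. □

**Example 5.5** (Momentum $0.9$). For (11) with $c=L$ and $\beta=0.9$, take $z=e^{i\pi/6}$. Then $u/v=2\sigma(z)/z^2-1\approx1.391-0.341i$, so $\arg W\approx0.241<\pi/12$. The method has a cycle of period $12$ on the line.

**Example 5.6** (Backward differentiation). The method BDF$r$ has $\sigma(z)=z^r$ and $\rho(z)=z^r\sum_{j=1}^r(1-z^{-1})^j/j$. Let $\lambda_r$ be the infimum of the time steps for which $g^k\not\to0$ along some bounded orbit on some $c$-weakly convex $\mathcal C^1$ function. With $a=0$,

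$$\operatorname{Im}(e^{-i\omega/2}W)=\lambda b\sin\tfrac\omega2\,\big(\Lambda_r(\omega)-c\lambda\big),\qquad\Lambda_r(\omega):=2\operatorname{Re}\sum_{j=1}^r\frac{(1-z^{-1})^{j-1}}j.$$

We compute $\Lambda_2=3-\cos\omega$ and $\Lambda_3=\frac{95}{48}+\frac43(\cos\omega-\frac78)^2$. Lemma 5.2 a) recovers the known bounds $c\lambda_2\ge2$ and $c\lambda_3\ge95/48$, see [Pie21].

Corollary 5.3 with $L$ large gives $c\lambda_2\le2$. For $r=3$ and $\omega=\pi/6$ we have $\operatorname{Im}W=\lambda b(\frac{11}6-\frac{3\sqrt3}4)>0$. Thus $0<\arg W<\pi/12$ whenever $c\lambda>\Lambda_3(\pi/6)$. This persists for small $a>0$, and Lemma 5.2 b) yields a cycle. Consequently

$$c\lambda_2=2,\qquad1.97916<\frac{95}{48}\le c\lambda_3\le4-\frac{7\sqrt3}6<1.97928.$$

So no Lyapunov function can improve Pierre's time step by as much as $0.006\%$.

### 5.3. Optimal parameters

The region $|P|+|Q|<\tau$ is a square. Its center corresponds to $\lambda=\tau$ and $\theta=L/(L+c)$, where (5) becomes

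$$y^k\in P_{1/c}f(x^k),\qquad x^{k+1}=y^k-\frac1L\nabla f(y^k). \tag{13}$$

Here $P_\mu f(x)$ is the set of minimizers in the definition of $e_\mu f(x)$, and $P_0f(x):=\{x\}$. For $0<\mu\le1/c$ the subproblem is convex, so $y\in P_\mu f(x)$ if and only if $y+\mu\nabla f(y)=x$.

We compare (13) with all deterministic algorithms of the following kind, stationary or not. Given $x^0$ and the earlier answers, the algorithm selects any $x$ and any $\mu\in[0,1/c]$. It receives a point $y\in P_\mu f(x)$, chosen by the oracle if there are several, together with $\nabla f(y)$. It receives no function values. The lower bound below uses an oracle that always returns the same gradient, as in [CBS23].

**Proposition 5.7** (Minimax optimality). *Let $\Delta>0$ and $n,N\ge1$. If $f\in\mathcal F$ and $f(x^0)-\inf f\le\Delta$, then* (13) *satisfies*

$$\min_{0\le k<N}\|\nabla f(y^k)\|^2\le\frac{2cL}{c+L}\,\frac\Delta N.$$

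*For every algorithm of the above kind, there are such a function on $\mathbb R^n$ and valid answers $y^0,\dots,y^{N-1}$ for which equality holds.*

*Proof.* The upper bound follows by summing (10) with $P=Q=\mu=0$, which is a case of [HLO20, Proposition 4.1].

For the lower bound, put $\varepsilon^2:=2\Delta/(\tau N)$ and fix a unit vector $e$. Answer every query $(x,\mu)$ with the point $y=x+\mu\varepsilon e$ and the gradient $-\varepsilon e$. This determines $y^0,\dots,y^{N-1}$. Put $t_k:=\langle e,y^k\rangle/\varepsilon$ and

$$S(t):=\max\big\{0,\min\{1+ct,1-Lt\}\big\},\qquad h'(t):=-\max_kS(t-t_k).$$

The slopes of $h'$ lie in $[-c,L]$, and $h'(t_k)=-1$. Hence $f:=\varepsilon^2h(\langle e,\cdot\rangle/\varepsilon)$ belongs to $\mathcal F$, and all the answers are valid for it. Since $\int S=\tau/2$, we have $\sup f-\inf f\le\varepsilon^2N\tau/2=\Delta$. □

## 6. Final remarks

The best time step allowed by (1), namely $2/c+2/L$ per gradient, cannot be exceeded by any convergent stationary method. It is the exact threshold of Nesterov's method with step size $1/L$, and of the θ-method for a whole interval of values of $\theta$. The θ-method is convergent precisely when one of the envelopes $e_\mu f$ decreases as in Theorem 4.1 c), provided that negative values of $\mu$ are admitted.

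Our lower bounds exploit the fact that a method which sees only gradients cannot notice the height gained between its evaluation points. They do not apply to line searches on function values or to randomized methods. The exact threshold of BDF3, within the interval of Example 5.6, is left open.
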